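\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\tv}{\tilde v}
\newcommand{\td}{\tilde\delta}

\title{A Short Proof of Quadratic Convergence for the Oblique Rayleigh-Ritz
Projection of Definite Pseudo-hermitian Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Excitation energies of materials are eigenvalues of a pseudo-hermitian
Hamiltonian $H$. In the definite case, $SH$ is positive definite for the
signature matrix $S=\diag(I,-I)$. Di Napoli, Richefort and Wu approximate these
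eigenvalues by an oblique Rayleigh-Ritz projection on an orthonormal basis $Q$
with $Q^*SQ$ nonsingular. Their main theorem bounds the error of a Ritz value by
the square of the error of its Ritz vector. This work derives that theorem in a
few lines from the projected eigenvalue equation, by taking one inner product
and one norm. The argument needs no left eigenvectors, projectors, matrix
factorizations or interlacing, and it gives the original bound with the implied
constant equal to one. Under the same assumptions, we also show that the factor
$\sqrt{\cond(H)}$ in the bound can be lowered to
$\frac12(\cond(H)^{1/2}+\cond(H)^{-1/2})$, and no further.
\end{abstract}

\noindent\textbf{Key words.} Pseudo-hermitian Hamiltonian, Bethe-Salpeter
equation, Oblique Rayleigh-Ritz, Definite pencil, Quadratic convergence

\section{Introduction}
Discretizing the \emph{Bethe-Salpeter Equation} (BSE) for the optical response
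of a material produces a Hamiltonian of size $n=2m$,
\begin{equation}\label{eq:H}
 H:=\begin{bmatrix}A&B\\-\bar B&-\bar A\end{bmatrix}
 \qquad\text{with}\qquad A=A^*\quad\text{and}\quad B=B^T .
\end{equation}
Throughout the paper $H$ is assumed \emph{definite}, that is,
\begin{equation}\label{eq:M}
 M:=SH=\begin{bmatrix}A&B\\ \bar B&\bar A\end{bmatrix},
 \qquad\text{where}\qquad S:=\begin{bmatrix}I&0\\0&-I\end{bmatrix},
\end{equation}
is \emph{hermitian positive definite} (HPD). All norms are $2$-norms.

Di Napoli, Richefort and Wu \cite{DRW} extended the eigensolver ChASE to such
matrices. Given an orthonormal basis $Q$ of a search space with $Q^*SQ$
nonsingular, they extract Ritz pairs $(\tl,\tv)$ by an oblique projection with
the dual basis $SQ(Q^*SQ)^{-1}$. Their main theoretical result
\cite[Lemma~5.7]{DRW} compares a Ritz pair with an eigenpair $(\lambda,v)$:
\begin{equation}\label{eq:target}
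 |\lambda-\tl|\le\kappa\cdot\mathcal O(\sigma^2)
 \qquad\text{with}\qquad
 \kappa:=\frac{\sqrt{\cond(H)}\,\|H-\lambda I\|}{|\lambda_{\min}(Q^*SQ)|}.
\end{equation}
Here $|\sigma|$ is the sine of the angle between $\tv$ and $v$, and
$\lambda_{\min}$ denotes an eigenvalue of least magnitude. The present paper
gives a short, self-contained proof of \eqref{eq:target}, with $|\sigma|^2$ in
place of $\mathcal O(\sigma^2)$.

\subsection{State-of-the-art}
The only earlier proof of \eqref{eq:target} that we know is the one in
\cite{DRW}. It starts from the error bound for the two-sided Rayleigh quotient
of a general matrix, for which see also Hochstenbach and Sleijpen \cite{HS}.
That bound contains the errors of a left and a right Ritz vector, divided by the
overlap of the two vectors. The errors are compared through the orthogonal
projectors onto the search space and its dual. The overlap is bounded through
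the norm of the dual basis and an eigenvalue condition number of the reduced
matrix. The latter is in turn estimated with a Cholesky factorization, an
equivalent hermitian problem and Cauchy interlacing.

Another line of work projects the hermitian pencil $(M,S)$ itself. Kressner,
Milolo\v za Pandur and Shao \cite{KMS} do so for general definite pencils. Shan
and Shao \cite{SS} do so for the BSE, with search spaces that preserve the
positive-negative symmetry of the spectrum. For the related linear response
problem, Bai and Li \cite{BL} proved minimization principles and interlacing
inequalities, and Zhang, Xue and Li \cite{ZXL} bounded eigenvalue errors by
distances between deflating subspaces.

We adopt the pencil viewpoint, along with two classical tools. One is the error
identity for the Rayleigh quotient of a hermitian pencil (see, e.g.,
\cite{BO,Par}). The other is a bound on the angle by which an HPD matrix can turn
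a vector, whose sharp form is a version of the Kantorovich inequality
\cite{GR,Gus}. The identity alone does not give \eqref{eq:target}, because its
denominator $\tv^*S\tv$ is an indefinite form. Our observation is that the norm
of the projected equation bounds this denominator at once, with exactly the
constant required.

Section~\ref{sec:herm} recalls the hermitian argument that serves as a model.
Section~\ref{sec:prop} collects the facts needed about $H$.
Section~\ref{sec:rr} defines the projection and gives a short proof of its
spectral symmetry. Section~\ref{sec:conv} proves \eqref{eq:target} and some
refinements, and Section~\ref{sec:ex} shows that the refined constant is optimal.
The whole proof of \eqref{eq:target} consists of Section~\ref{sec:prop},
equation \eqref{eq:gal} and the proof of Theorem~\ref{thm:main}.

\section{Rayleigh-Ritz for hermitian matrices}\label{sec:herm}
Let $Ax=\omega x$ with $A$ hermitian. Write a unit Ritz vector as
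$\tilde x=\gamma x+\sigma e$ with $\|e\|=1$, and let
$\tilde\omega=\tilde x^*A\tilde x$ be its Ritz value. The matrix $A-\omega I$
annihilates $x$ from both sides, so that
\[
 \tilde\omega-\omega=\tilde x^*(A-\omega I)\tilde x
 =|\sigma|^2\,e^*(A-\omega I)e .
\]
This is the textbook proof of quadratic convergence. In what follows,
$M-\lambda S$ takes the role of $A-\omega I$.

\section{Properties of definite Hamiltonians}\label{sec:prop}
Let $a>0$ and $b$ be the smallest and largest eigenvalues of $M$. We need three
facts.

First, the eigenvalues of $H$ are real. Indeed, $Hv=\lambda v$ means
$Mv=\lambda Sv$, which gives $0<v^*Mv=\lambda\,v^*Sv$ with $v^*Sv$ real.
Therefore
\begin{equation}\label{eq:kernel}
 M-\lambda S\ \text{is hermitian}\qquad\text{and}\qquad (M-\lambda S)v=0 .
\end{equation}
Second, multiplication by the unitary matrix $S$ preserves singular values, so
\begin{equation}\label{eq:norms}
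 \|H\|=b,\qquad \cond(H)=b/a,\qquad \|M-\lambda S\|=\|H-\lambda I\| .
\end{equation}
Third, let $x$ be a unit vector. From $M^2\preceq bM$ and $x^*Mx\ge a$ we get
$\|Mx\|^2\le b\,x^*Mx\le (b/a)(x^*Mx)^2$, that is,
\begin{equation}\label{eq:angle}
 \|Mx\|\le\sqrt{\cond(H)}\;x^*Mx .
\end{equation}

\section{The Oblique Rayleigh-Ritz Procedure}\label{sec:rr}
Let $Q\in\mathbb C^{n\times k}$ have orthonormal columns. As in \cite{DRW}, we
assume that $Q^*SQ$ is nonsingular, since the procedure is otherwise undefined.
This matrix is hermitian, so its smallest singular value is
\[
 \eta:=|\lambda_{\min}(Q^*SQ)|>0 .
\]
The dual basis $Q_{\mathcal L}:=SQ(Q^*SQ)^{-1}$ yields the Rayleigh-Quotient
\[
 G:=Q_{\mathcal L}^*HQ=(Q^*SQ)^{-1}Q^*MQ .
\]
A \emph{Ritz pair} is a pair $(\tl,\tv)$ with $\tv=Qz$, $\|z\|=1$ and
$Gz=\tl z$. In particular $\|\tv\|=1$. After multiplication by $Q^*SQ$, the
equation $Gz=\tl z$ reads
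\begin{equation}\label{eq:gal}
 Q^*M\tv=\tl\,Q^*S\tv .
\end{equation}
This is the only property of the procedure that the convergence proof uses.

Equation \eqref{eq:gal} also gives the spectral symmetry of
\cite[Theorem~4.5]{DRW} without expanding the search space in eigenvectors. We
include this for completeness; compare the structured projection in \cite{SS}.
Let $K:=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$.

\begin{theorem}\label{thm:sym}
Let $SH$ be HPD and $Q^*SQ$ nonsingular. Then $G$ is diagonalizable with real
nonzero eigenvalues. If moreover $\range(Q)=\range([W_+,K\overline{W_+}])$ for
some matrix $W_+$, then with each Ritz pair $(\tl,\tv)$ the pair
$(-\tl,K\overline{\tv})$ is a Ritz pair as well, and $\tl$ and $-\tl$ have equal
multiplicities.
\end{theorem}
\begin{proof}
The matrix $P:=Q^*MQ$ is HPD, so $G$ is similar to the nonsingular hermitian
matrix $P^{1/2}(Q^*SQ)^{-1}P^{1/2}$, essentially as in \cite[Theorem~4.4]{DRW}.
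Next, $KMK=\overline M$ and $KSK=-S$. For every $y\in\range(Q)$, equation
\eqref{eq:gal} thus gives
\[
 (K\bar y)^*(M+\tl S)K\overline{\tv}=\overline{y^*(M-\tl S)\tv}=0 .
\]
The map $y\mapsto K\bar y$ is a norm-preserving antilinear involution of
$\range(Q)$. Hence $(-\tl,K\overline{\tv})$ satisfies \eqref{eq:gal}, and the
map exchanges the spans of the Ritz vectors for $\tl$ and for $-\tl$.
\end{proof}

\section{Quadratic Convergence of the Ritz Values}\label{sec:conv}
Let $(\lambda,v)$ be any eigenpair of $H$ with $\|v\|=1$, and let $(\tl,\tv)$ be
any Ritz pair. Following \cite{DRW}, we decompose
\begin{equation}\label{eq:dec}
 \tv=\gamma v+\sigma e\qquad\text{with}\qquad e\perp v
 \quad\text{and}\quad\|e\|=1 .
\end{equation}

\subsection{The error bound}
The next theorem is \eqref{eq:target} with an explicit constant. The eigenvalues
need not be simple, $\sigma$ need not be small, and the search space need not
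have the symmetric form of Theorem~\ref{thm:sym}.

\begin{theorem}\label{thm:main}
Let $SH$ be HPD, and let $Q$ have orthonormal columns with $Q^*SQ$ nonsingular.
Then
\begin{equation}\label{eq:main}
 |\lambda-\tl|\le
 \frac{\sqrt{\cond(H)}\,\|H-\lambda I\|}{|\lambda_{\min}(Q^*SQ)|}\;|\sigma|^2 .
\end{equation}
\end{theorem}
\begin{proof}
Put $\td:=\tv^*S\tv$. The \emph{inner product} of \eqref{eq:gal} with $z$ gives
$\tl\td=\tv^*M\tv>0$. By \eqref{eq:kernel} and \eqref{eq:dec},
\begin{equation}\label{eq:one}
 (\tl-\lambda)\,\td=\tv^*(M-\lambda S)\tv=|\sigma|^2\,e^*(M-\lambda S)e .
\end{equation}
The \emph{norm} of \eqref{eq:gal}, together with \eqref{eq:angle}, gives
\begin{equation}\label{eq:two}
 \eta\,|\tl|\le\|\tl\,Q^*SQz\|=\|Q^*M\tv\|\le\|M\tv\|
 \le\sqrt{\cond(H)}\;|\tl|\,|\td| .
\end{equation}
Cancelling $|\tl|\neq0$ leaves $|\td|^{-1}\le\sqrt{\cond(H)}/\eta$. By
\eqref{eq:norms}, the right-hand side of \eqref{eq:one} has magnitude at most
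$|\sigma|^2\|H-\lambda I\|$. Dividing \eqref{eq:one} by $\td$ proves
\eqref{eq:main}.
\end{proof}

\begin{remark}[left Ritz vectors]
In \cite{DRW}, the left and right errors are taken to be of the same order
because two lower bounds for them coincide. That inference needs a further
argument, which \eqref{eq:gal} supplies. For $w:=Q^*SQz$ it gives
$w^*G=\tl w^*$, so $Q_{\mathcal L}w=S\tv$ is a left Ritz vector. Its angle with
the left eigenvector $Sv$ equals the angle between $\tv$ and $v$. This explains
why the proof above can work with right vectors only.
\end{remark}

\begin{remark}[meaning of $\sigma$]
As in \cite{DRW}, $\sigma$ is the error of the Ritz vector. It should not be
confused with the distance from $v$ to $\range(Q)$. Even for a hermitian matrix,
the error of an interior Ritz value can be linear in that distance
\cite[Example~1]{Shao}.
\end{remark}

\subsection{Refinements of the bound}
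Three further statements can be read off from \eqref{eq:one} and \eqref{eq:two}.
The first is the localization of Ritz values in \cite[Theorem~5.8]{DRW}. The
second sharpens the constant. The third concerns a difficulty raised in
\cite{DRW}: $\kappa$ depends on the search space and blows up as $\eta\to0$. For
a sufficiently accurate Ritz vector, a small $\eta$ does no harm in exact
arithmetic.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] Every Ritz value satisfies $|\tl|\le\rho(SH)/\eta$, where $\rho$
denotes the spectral radius.
\item[(ii)] In \eqref{eq:main}, the factor $\sqrt{\cond(H)}$ may be replaced by
\[
 \chi:=\frac{a+b}{2\sqrt{ab}}
 =\frac12\Big(\cond(H)^{1/2}+\cond(H)^{-1/2}\Big)\le\sqrt{\cond(H)} .
\]
\item[(iii)] If $4\cond(H)|\sigma|^2\le1$, then
$|\lambda-\tl|\le4\cond(H)\,|\lambda|\,|\sigma|^2$.
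\end{enumerate}
\end{corollary}
\begin{proof}
(i) By \eqref{eq:two}, $\eta|\tl|\le\|M\tv\|\le b=\rho(SH)$.

(ii) Since $(M-aI)(bI-M)\succeq0$, every unit vector $x$ satisfies
\[
 (a+b)\,x^*Mx\ge\|Mx\|^2+ab\ge2\sqrt{ab}\,\|Mx\| .
\]
This is the classical inequality $\|Mx\|\le\chi\,x^*Mx$ of \cite{GR,Gus}. Use it
instead of \eqref{eq:angle} in \eqref{eq:two}.

(iii) Divide \eqref{eq:one} by $\tl\td=\tv^*M\tv\ge a$. As
$\|H-\lambda I\|\le2b$, we obtain
\[
 |1-\lambda/\tl|\le2\cond(H)\,|\sigma|^2\le\tfrac12 .
\]
Hence $|\tl|\le2|\lambda|$, and the claim follows from
$|\lambda-\tl|=|\tl|\,|1-\lambda/\tl|$.
\end{proof}

\section{Extremal examples}\label{sec:ex}
We now show that $\chi$ cannot be lowered for any value of $\cond(H)$, even for
the symmetric search spaces of Theorem~\ref{thm:sym}. Given $0<a\le b$, take
$m=2$ and
\[
 A=\diag\Big(\frac{a+b}2,\;b\Big),\qquad B=\diag\Big(\frac{b-a}2,\;0\Big).
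\]
Both $M$ and $S$ split over the coordinates $\{1,3\}$ and $\{2,4\}$. The
eigenvalues of $M$ are $a,b,b,b$, so $H$ is definite with $\cond(H)=b/a$. Direct
substitution shows that
\[
 \lambda=\sqrt{ab},\qquad
 v=\frac{(\sqrt a+\sqrt b,\;0,\;\sqrt a-\sqrt b,\;0)^T}{\sqrt{2(a+b)}}
\]
is an eigenpair with $\|v\|=1$, $v^*Sv=1/\chi$ and $v^*Kv=(a-b)/(a+b)$. The
eigenvalues of $M-\lambda S$ are $0$, $a+b$ and $b\pm\lambda$. Since
$a\le\lambda$, the vector $e:=(0,0,0,1)^T$ satisfies
\[
 e^*(M-\lambda S)e=b+\lambda=\|H-\lambda I\| .
\]

For real $\sigma$ with $0<\sigma^2<1/(1+\chi)$, define the real vector and matrix
\[
 \tv:=\sqrt{1-\sigma^2}\,v+\sigma e,\qquad W:=[\tv,K\tv].
\]
The matrix $SK$ is skew-symmetric, so $\tv^TSK\tv=0$. Using $Mv=\lambda Sv$ and
$Me=be$, we also get $\tv^TMK\tv=(1-\sigma^2)\lambda\,v^TSKv=0$. Therefore
\[
 W^*MW=(\tv^*M\tv)\,I,\qquad
 W^*SW=\begin{bmatrix}\td&0\\0&-\td\end{bmatrix},\qquad
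 W^*W=\begin{bmatrix}1&g\\g&1\end{bmatrix},
\]
where
\[
 \td=\frac{1-\sigma^2}{\chi}-\sigma^2>0\qquad\text{and}\qquad
 g=(1-\sigma^2)\,\frac{a-b}{a+b}\in(-1,0].
\]
Let $Q$ be an orthonormal basis of $\range(W)$. The first two matrices are
diagonal, so $\tv$ satisfies \eqref{eq:gal} with $\tl=\tv^*M\tv/\td$. The matrix
$Q^*SQ$ is similar to $(W^*W)^{-1}W^*SW$, which has trace zero and determinant
$-\td^2/(1-g^2)$. Thus $\eta=\td/\sqrt{1-g^2}>0$, and \eqref{eq:one} becomes
\[
 |\lambda-\tl|=\frac1{\sqrt{1-g^2}}\cdot\frac{\|H-\lambda I\|}{\eta}\,\sigma^2 .
\]
As $\sigma\to0$, the first factor tends to $(a+b)/(2\sqrt{ab})=\chi$. Hence
Corollary~\ref{cor}(ii) fails for any smaller factor. When $a=b$, we have $g=0$
and \eqref{eq:main} is an equality, while $\eta=1-2\sigma^2$ takes every value
in $(0,1)$.

\section{Conclusion}
For a definite Hamiltonian and a search space with $Q^*SQ$ nonsingular, the
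oblique Rayleigh-Ritz procedure of \cite{DRW} is the Galerkin projection of the
hermitian pencil $(SH,S)$. One inner product of the projected equation expresses
the eigenvalue error as a quotient whose numerator is quadratic in the error of
the Ritz vector. The norm of the same equation bounds the denominator from below.
These two steps prove the quadratic convergence theorem with its original
constant $\kappa$, and the Kantorovich inequality turns the factor
$\sqrt{\cond(H)}$ into the best possible one.

\end{document}
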